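\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}

\begin{document}

\title{Distilling high-order interdependence: an operational meaning of entropic conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Entropic conjugation is a formal symmetry that swaps the low- and high-order terms of information-theoretic metrics. Here we show that it also swaps operational tasks. Let $n\ge3$ parties hold many independent copies of a finite-valued system, which they may process locally and discuss in public. For every $k$ we find the exact rate $D_k$ at which they can distil interdependence that, given the discussion, is purely of order $k$ up to sublinear terms. Conjugation maps $D_k$ to $D_{n-k}$. In particular, the rate of pure synergy is the conjugate of the secret-key capacity, and it is attained without communication. The symmetry fails if the outputs must be actual XOR bits. Parities over abelian groups of odd order have the entropies of XOR up to scale, yet their best efficiency of conversion into XOR is $(2+o(1))/\log_2 n$. For parity modulo three the efficiency lies between $1/(n-1)$ and $O(\log^2 n/n)$.
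\end{abstract}

\maketitle

The collective behaviour of a multivariate system is often described as a balance between redundancy, as in identical copies of a bit, and synergy, as in bits tied by a parity constraint. Rosas, Gutknecht, Mediano and Gastpar~\cite{rosas} showed that the usual metrics of this balance are organised by one involution, \emph{entropic conjugation}, which reverses the orders of interdependence in a basis due to Han~\cite{han}. Their work and its continuation~\cite{menesse} describe what each metric responds to.

It is less clear whether conjugation relates things that can be \emph{done} with a system. It acts on formulas, and in general it does not come from a map between distributions~\cite{kaced}. There is, however, a natural test. The rate at which pure redundancy can be distilled by public discussion is the secret-key capacity, which is given by a formula in the entropies~\cite{cn,chan}. That formula has a conjugate. Is the conjugate the rate at which pure synergy can be distilled?

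Here we show that it is, when synergy is specified by entropies. We determine the distillation rate of every order and find that conjugation reverses the list of rates. We then show that the answer is negative when synergy has to be delivered as XOR bits, and that the shortfall can be almost linear in the number of parties. Proofs are given in the Appendix.

\vspace{.4cm}
\paragraph{Conjugation and pure interdependence.}

Let $\bm X=(X_1,\dots,X_n)$ be finite-valued, with $n\ge3$. For $\bm a\subseteq I_n=\{1,\dots,n\}$ write $h(\bm a)=H(\bm X^{\bm a})$, and write $-\bm a$ for the complement of $\bm a$. Logarithms are in base two. The conjugate of $h$ is~\cite{rosas}
\begin{equation}
h^*(\bm a)=h(-\bm a)-h(I_n),
\end{equation}
and a formula is conjugated by substituting $h^*$ for $h$. This exchanges the total correlation $\TC=\sum_iH(X_i)-H(\bm X)$ with the dual total correlation $\DTC=H(\bm X)-\sum_iH(X_i|\bm X^{-i})$. Their difference $\Omega=\TC-\DTC$ is the O-information.

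For $1\le k\le n-1$, let $u_k$ be the average of $I(X_i;X_j|\bm X^{\bm a})$ over distinct $i,j$ and sets $\bm a$ of $k-1$ other indices. If $r_k$ is the average of $h(\bm a)$ over $|\bm a|=k$, then $u_k=2r_k-r_{k-1}-r_{k+1}$. The $u_k$ span the metrics studied in Ref.~\cite{rosas}, and $u_k^*=u_{n-k}$.

We call a system \emph{pure of order $k$} if $u_j=0$ for all $j\ne k$. An example is a random word of a Reed--Solomon code of dimension $k$, in which any $k$ symbols are independent and determine the others. Order $1$ is pure redundancy and order $n-1$ is pure synergy.

\vspace{.4cm}
\paragraph{Distillation by public discussion.}

Take $N$ independent copies of $\bm X$. Party $i$ holds $V_i$, which consists of the $N$ copies $\bar X_i$ of $X_i$ and of finite-valued private randomness. In a \emph{protocol}, the parties take finitely many turns to broadcast a function of their $V_i$ and the earlier messages. Let $F$ be the transcript. At the end, party $i$ outputs a function $K_i$ of $(V_i,F)$ and forgets everything else.

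\begin{definition}
The \emph{distillable interdependence of order $k$}, $D_k(\bm X)$, is the supremum of the $R\ge0$ for which some sequence of protocols with $N\to\infty$ satisfies
\begin{equation}\label{eq:def}
\frac1N\,u_j(\bm K|F)\to R\,\delta_{jk},\qquad j=1,\dots,n-1.
\end{equation}
\end{definition}

Conditioning on $F$ means that dependence created by the discussion itself earns no credit. The definition constrains only entropies, so the code formed by the outputs may depend on the source and on the transcript.

This is the source model of Csisz\'ar and Narayan~\cite{cn}. They found the rate at which all parties can agree on a secret key, and Chan and Zheng~\cite{chan} wrote it as a minimum over partitions. Cerf, Massar and Schneider~\cite{cms} showed that TC and DTC cannot increase under protocols, and converted three-party shared bits and XOR bits into each other at rate $1/2$. Later work treats Reed--Solomon codes as sources of keys~\cite{kim}, and secrets to be recovered by coalitions~\cite{cnshared,chou}. To our knowledge, the rate $D_k$ of a general source has not been determined for any $k\ge2$.

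\vspace{.4cm}
\paragraph{Conjugate rates.}

For $y\in\mathbb R^n$ put $y(\bm a)=\sum_{i\in\bm a}y_i$, and consider the polytope
\begin{equation*}
\mathcal B(h)=\{y:\ y(\bm a)\le h(\bm a)\ \forall\bm a,\ \ y(I_n)=h(I_n)\}.
\end{equation*}
Its points are the rate vectors of minimal sum for distributed compression of $\bm X$~\cite{sw}. Let $\Delta_k$ be the hypersimplex, that is, the convex hull of the $0/1$ vectors with $k$ ones. Let $\rho_k(h)$ be the largest $R\ge0$ such that $s+R\Delta_k\subseteq\mathcal B(h)$ for some $s\in\mathbb R^n$. This is a linear program in $(s,R)$, with constraints
\begin{equation}\label{eq:lp}
s(\bm a)+R\min\{|\bm a|,k\}\le h(\bm a)\quad\text{for all }\bm a,
\end{equation}
and equality for $\bm a=I_n$.

\begin{theorem}\label{th:main}
For every finite-valued system and every $1\le k\le n-1$,
\begin{equation}
D_k(\bm X)=\rho_k(h)\qquad\text{and}\qquad \rho_k(h^*)=\rho_{n-k}(h).
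\end{equation}
The rate $D_1$ is attained without forgetting, that is, with $K_i=\bar X_i$. The rate $D_{n-1}$ is attained without communication.
\end{theorem}

Thus $D_k^*=D_{n-k}$, whether or not any system has the conjugate entropies. Geometrically, conjugation reflects $\mathcal B(h)$ through the origin, and the reflection of $\Delta_k$ is a translate of $\Delta_{n-k}$.

The optimal protocol is simple. Each party hashes its data to a string of bits. It announces the first $Ns_i$ bits, keeps the next $NR$, and forgets the rest. Announcing lowers the order of the interdependence and forgetting raises it, so each extreme order needs only one of the two operations.

At the extreme orders the program can be solved. For a partition $\pi$ of $I_n$ into $|\pi|\ge2$ blocks, let $\TC(\pi)$ and $\DTC(\pi)$ be computed with each block treated as one variable.

\begin{corollary}\label{cor:partition}
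For every finite-valued system,
\begin{equation}
D_1=\min_\pi\frac{\TC(\pi)}{|\pi|-1},\qquad
D_{n-1}=\min_\pi\frac{\DTC(\pi)}{|\pi|-1}.
\end{equation}
\end{corollary}

The first expression is the known secret-key capacity~\cite{cn,chan}. The second is its conjugate, and answers our question.

\vspace{.4cm}
\paragraph{An operational basis of metrics.}

Ref.~\cite{rosas} observed that the familiar metrics do not span all possibilities once $n>5$. Distillation supplies a complete basis. Consider the normalised gaps in Han's inequalities~\cite{han},
\begin{equation}\label{eq:tau}
\tau_k:=\frac{nr_k-kr_n}{k(n-k)}
=\sum_{j=1}^{n-1}\min\Big\{\frac jk,\frac{n-j}{n-k}\Big\}\,u_j .
\end{equation}

\begin{corollary}\label{cor:basis}
The $\tau_k$ form a basis of the span of the $u_k$, and $\tau_k^*=\tau_{n-k}$. Every finite-valued system satisfies $D_k\le\tau_k$, with equality if $h(\bm a)$ depends only on $|\bm a|$.
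\end{corollary}

For exchangeable systems, this has three consequences:
\begin{itemize}
\item[-] The symmetric metrics ($\phi^*=\phi$) are spanned by the sums $D_k+D_{n-k}$, and the skew-symmetric ones ($\phi^*=-\phi$) by the differences $D_k-D_{n-k}$.
\item[-] The O-information is $\Omega=(n-1)(D_1-D_{n-1})$. It is negative exactly when more synergy than redundancy can be distilled.
\item[-] One bit of pure order $j$ buys $\min\{j/k,(n-j)/(n-k)\}$ bits of pure order $k$. This contains the rates found for $n=3$ in Ref.~\cite{cms} and for $k=1$ in Ref.~\cite{kim}.
\end{itemize}

\vspace{.4cm}
\paragraph{XOR is not a universal unit.}

Redundancy can always be delivered in a standard form at no loss, since the rate $D_1$ is achieved by identical uniform bits~\cite{cn}. The conjugate standard form is XOR, which is also the resource behind secure summation~\cite{hk}.

\begin{definition}
The \emph{XOR rate} $D_\oplus(\bm X)$ is the supremum of $\lim m/N$ over sequences of protocols with outputs $K_i\in\mathbb F_2^m$ and the following property. The total variation distance between $(\bm K,F)$ and $(\bm K',F)$ tends to zero, where $\bm K'$ is independent of $F$ and uniform subject to $\sum_iK_i'=0$.
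\end{definition}

For a nontrivial finite abelian group $G$, let $\bm P_G$ be uniform on $\{\bm x\in G^n:\sum_ix_i=0\}$. This system is pure synergy, with $D_{n-1}=\log|G|$. Define its efficiency by
\begin{equation}
\eta_n(G):=D_\oplus(\bm P_G)/\log|G| .
\end{equation}
The entropies of these systems are all proportional to one another, and $\eta_n(\mathbb Z_2)=1$.

\begin{theorem}\label{th:xor}
Let $n\ge3$.
\begin{itemize}
\item[(a)] Every finite-valued system satisfies
\begin{equation*}
D_{n-1}/(n-1)\le D_\oplus\le D_{n-1}.
\end{equation*}
\item[(b)] With $d=\lfloor\log_3(2n-1)\rfloor$,
\begin{equation*}
\eta_n(\mathbb Z_3)\le\frac{d(d+1)}{3^d-1}=O\Big(\frac{\log^2n}{n}\Big).
\end{equation*}
\item[(c)] If $|G|$ is odd, then $\eta_n(G)\le6/7$.
\item[(d)] As $n\to\infty$,
\begin{equation*}
\sup_{|G|\ \mathrm{odd}}\eta_n(G)=\frac{2+o(1)}{\log n}.
\end{equation*}
\end{itemize}
\end{theorem}

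The upper bounds allow any amount of interaction and private randomness. By (c), no positively homogeneous function of the subset entropies equals $D_\oplus$, for any $n\ge3$. In particular, the entropic monotones of Ref.~\cite{cms} do not decide which conversions are possible, even between purely synergistic systems of three variables. By (b), the general lower bound in (a) is optimal up to a factor $O(\log^2n)$.

The supremum in (d) is approached by cyclic groups of odd order $q\approx\sqrt n\log n$. Such a system holds about $\frac12\log n$ bits of pure synergy per copy, of which only $1+o(1)$ can be turned into XOR.

\vspace{.4cm}
\paragraph{Conclusion.}

Entropic conjugation exchanges two ways of refining a system, announcing and forgetting, and with them the distillation rates of orders $k$ and $n-k$. For exchangeable systems these rates are a basis for the high-order metrics, and the O-information is a multiple of the difference between the two extreme ones.

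The symmetry holds for entropies but not for standard forms. Distillable redundancy can always be turned into shared bits, whereas systems with the same amount of pure synergy can yield very different numbers of XOR bits. We have not determined $D_\oplus$ for general sources, and the factor $\log^2n$ between parts (a) and (b) of Theorem~\ref{th:xor} remains open.

\appendix

\section*{Appendix}

\section{Distillation rates}

Throughout, $n$ and the source are fixed as $N\to\infty$. We call a set function $\bm a\mapsto s(\bm a)$ with $s\in\mathbb R^n$ \emph{additive}. Adding such a function to the entropies changes no $u_j$.

The program~\eqref{eq:lp} is feasible, with $R=0$ and $s_i=H(X_i|X_1,\dots,X_{i-1})$. It is bounded, because the constraints for $\{1\}$, its complement and $I_n$ give $R\le I(X_1;\bm X^{-1})$.

Our first lemma is a form of the converse argument of Ref.~\cite{cn}. The second is a standard estimate for random binning (compare Refs.~\cite{sw,osrb}).

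\begin{lemma}\label{lem:mono}
For every protocol there is $s\in\mathbb R^n$ such that
$H(\bm K^{\bm a}|F)+s(\bm a)\le Nh(\bm a)$ for all $\bm a$, with equality for $\bm a=I_n$. In particular, $\TC(\bm K|F)\le N\,\TC(\bm X)$.
\end{lemma}

\begin{proof}
Track the entropy of the variables held by $\bm a$, given the messages so far. It suffices to show that each step lowers this by at least an additive function, with equality at $I_n$. Private randomness changes it by exactly an additive function.

Suppose party $i$ announces $Z$ after messages $F'$. The decrease is $I(Z;\bm V^{\bm a}|F')$. This equals $H(Z|F')$ if $i\in\bm a$, and is non-negative otherwise.

Finally, let the parties replace $V_i$ by $K_i$ one at a time, and let $\bm V'$ denote the variables held just before the turn of party $i$. The decrease is zero if $i\notin\bm a$. If $i\in\bm a$, it is
\begin{equation*}
H(V_i|K_i,\bm V'^{\,\bm a\setminus i},F)\ge H(V_i|K_i,\bm V'^{\,-i},F),
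\end{equation*}
with equality for $\bm a=I_n$.

The bound on TC follows by summing the inequalities for singletons and subtracting the equality.
\end{proof}

\begin{lemma}\label{lem:hash}
For each $i$, assign an independent string of fair bits to every possible value of $\bar X_i$. Let $y\in\mathcal B(h)$, and let $W$ consist of the first $\ell_i=Ny_i+O(1)$ bits of the string of each $\bar X_i$. Averaged over the assignment, $H(W)\ge Nh(I_n)-O(\sqrt N)$.
\end{lemma}

\begin{proof}
Let $p$ be the law of $\bar{\bm X}$, and fix a value $\bm x$. Group all values $\bm x'$ by the set $\bm a$ of indices at which they agree with $\bm x$. This shows that the probability of the event $W=W(\bm x)$, averaged over the assignment, is at most $\sum_{\bm a}p(\bm x^{\bm a})2^{-\ell(-\bm a)}$. By Jensen's inequality, the average of $H(W)$ is at least
\begin{equation*}
\mathbb E\min_{\bm a}\big[-\log p(\bar{\bm X}^{\bm a})+\ell(-\bm a)\big]-n .
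\end{equation*}
Each bracket has standard deviation $O(\sqrt N)$ and mean $N[h(\bm a)+y(-\bm a)]+O(1)$. The claim follows because $h(\bm a)+y(-\bm a)\ge y(I_n)=h(I_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Achievability.} Let $(s,R)$ satisfy~\eqref{eq:lp}. The constraints for $I_n$ and $-i$ give $s_i\ge h(I_n)-h(-i)\ge0$. Party $i$ announces the first $\lfloor Ns_i\rfloor$ bits of its string and outputs the next $\lfloor NR\rfloor$ bits.

For $|\bm a|=k$, the pair $(F,\bm K^{\bm a})$ is the variable $W$ of Lemma~\ref{lem:hash} for $y=s+R\bm 1_{\bm a}\in\mathcal B(h)$. The deficits $Nh(I_n)-H(F,\bm K^{\bm a})$ are non-negative for every assignment, and their sum over $\bm a$ has mean $O(\sqrt N)$. Fix an assignment for which they are all $O(\sqrt N)$.

Each $(F,\bm K^{\bm a})$ has $Nh(I_n)+O(1)$ bits and is a function of $\bar{\bm X}$. Up to $O(\sqrt N)$ in entropy, it is therefore uniform and determines $\bar{\bm X}$. Applying the first property to $|\bm b|\le k$ and the second to $|\bm b|\ge k$ gives
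\begin{equation*}
H(\bm K^{\bm b}|F)=NR\min\{|\bm b|,k\}+O(\sqrt N),
\end{equation*}
which implies~\eqref{eq:def}.

If $k=1$, then $(F,\bar X_i)$ determines $\bar{\bm X}$ up to $O(\sqrt N)$, so the outputs $\bar X_i$ work equally well. If $k=n-1$, let each party announce nothing and output both segments. Any $n-1$ of these outputs are part of some $(F,\bm K^{\bm a})$, and all $n$ have entropy $Nh(I_n)-O(\sqrt N)$. Their entropies are thus $Ns(\bm b)+NR\min\{|\bm b|,n-1\}+O(\sqrt N)$, which again gives~\eqref{eq:def}.

\emph{Converse.} Suppose~\eqref{eq:def} holds, and put
\begin{equation*}
g_N(\bm a)=\frac1N\Big[H(\bm K^{\bm a}|F)-\sum_{i\in\bm a}H(K_i|F)\Big].
\end{equation*}
By Lemma~\ref{lem:mono}, $-\TC(\bm X)\le g_N\le0$, and there are additive $s_N$ with $g_N+s_N\le h$ and equality at $I_n$. The coordinates of $s_N$ are bounded above and their sum is bounded below, so $s_N$ is bounded. Pass to a subsequence with limits $g$ and $s$.

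For distinct $i,j\notin\bm a$, the difference
\begin{equation*}
g(\bm a\cup i)+g(\bm a\cup j)-g(\bm a\cup\{i,j\})-g(\bm a)
\end{equation*}
is a limit of normalised conditional mutual informations, and so is non-negative. By~\eqref{eq:def} it vanishes unless $|\bm a|=k-1$. Induction upwards from $\emptyset$ and the singletons gives $g(\bm a)=0$ for $|\bm a|\le k$. Induction downwards from $I_n$ gives $g(\bm a)=g(I_n)+\gamma(-\bm a)$ for $|\bm a|\ge k$, where $\gamma_i=g(-i)-g(I_n)$.

Both formulas hold when $|\bm a|=k$. So $\gamma$ has the same sum on all sets of size $n-k$, and all $\gamma_i$ are equal. Their common value is the above difference at $|\bm a|=k-1$, which is $R$. Hence
$g(\bm a)=R\min\{|\bm a|,k\}-R|\bm a|$, and $(s-R\bm1,R)$ satisfies~\eqref{eq:lp}.

\emph{Conjugation.} Given $y(I_n)=h(I_n)$, the inequality $y(-\bm a)\le h(-\bm a)$ is equivalent to $-y(\bm a)\le h^*(\bm a)$. Thus $\mathcal B(h^*)=-\mathcal B(h)$. Since $-\Delta_k=\Delta_{n-k}-\bm1$, we get $\rho_k(h^*)=\rho_{n-k}(h)$.
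\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partition}]
We follow Ref.~\cite{chan}. The Dilworth truncation theorem~\cite{schrijver} states that, for a submodular function $f$, the maximum of $s(I_n)$ subject to $s(\bm a)\le f(\bm a)$ for all non-empty $\bm a$ is the minimum of $\sum_{\bm c\in\pi}f(\bm c)$ over all partitions $\pi$, including the trivial one.

Take $f=h-R$. Then~\eqref{eq:lp} with $k=1$ is solvable if and only if
\begin{equation*}
\sum_{\bm c\in\pi}h(\bm c)-h(I_n)\ge(|\pi|-1)R\quad\text{for all }\pi .
\end{equation*}
This gives $D_1$. The function $h^*$ is also submodular, and substituting it turns the left-hand side into $\DTC(\pi)$. This gives $\rho_1(h^*)=D_{n-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basis}]
The sequence $\tilde r_k=r_k-kr_n/n$ vanishes at $k=0,n$ and has second differences $-u_k$. Hence
\begin{equation*}
\tilde r_k=\frac1n\sum_j\min\{j,k\}\,(n-\max\{j,k\})\,u_j .
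\end{equation*}
This proves the second equality in~\eqref{eq:tau}, from which $\tau_k^*=\tau_{n-k}$ follows. It also shows that the $\tau_k$ and the $u_k$ determine each other linearly.

Averaging~\eqref{eq:lp} over $|\bm a|=k$ and using $s(I_n)=r_n-kR$ gives $R\le\tau_k$. If $h(\bm a)=r_{|\bm a|}$, take $R=\tau_k$ and $s_i=(r_n-kR)/n$. The constraints become $R(\min\{t,k\}-tk/n)\le\tilde r_t$ for $0\le t\le n$. They hold because $\tilde r$ is concave and the left-hand side is its linear interpolation through $t=0,k,n$.
\end{proof}

\section{Limits on XOR distillation}

Consider protocols that produce XOR at a positive rate $\lim m/N$. Continuity of conditional entropy and Fano's inequality give
\begin{equation}\label{eq:xorent}
H(\bm K^{\bm b}|F)=m\min\{|\bm b|,n-1\}+o(N).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:xor}(a)]
The upper bound follows from~\eqref{eq:xorent}.

For the lower bound we use Theorem~1 of Ref.~\cite{cn}. It states that parties $i$ and $j$, helped by the others, can agree on a key that is asymptotically uniform and independent of the transcript at every rate below $h(I_n)-y(I_n)$, provided that $y(\bm b)\ge H(\bm X^{\bm b}|\bm X^{-\bm b})$ for all $\bm b\not\supseteq\{i,j\}$.

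Let $R=D_{n-1}$ and $s+R\Delta_{n-1}\subseteq\mathcal B(h)$. Take $y=s+R\bm1_{-\{i,j\}}$. Adding $R$ to coordinate $i$, or to coordinate $j$, gives a point of $\mathcal B(h)$. So $y$ meets the conditions, and $h(I_n)-y(I_n)=R$.

Split the copies into $n-1$ equal parts, and use part $i$ to make a key $\xi_i$ between parties $i$ and $i+1$. The outputs $K_i=\xi_{i-1}+\xi_i$, with $\xi_0=\xi_n=0$, give XOR at any rate below $R/(n-1)$.
\end{proof}

In the rest of this section the source is $\bm P_G$. Write
\begin{equation*}
L=N\log|G|,\quad S_{\bm b}=\sum_{i\in\bm b}\bar X_i,\quad T_{\bm b}=\sum_{i\in\bm b}K_i .
\end{equation*}
Each message depends on one party's variable and the earlier messages, so the event $F=f$ is a product set. Consequently
\begin{equation}\label{eq:rect}
\Pr(\bm V=\bm v|F=f)\propto \bm 1\Big[\sum_i\bar x_i=0\Big]\prod_iw_i(v_i,f)
\end{equation}
for some functions $w_i$.

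\begin{lemma}\label{lem:cut}
For every $\bm b\subseteq I_n$, $H(T_{\bm b}|S_{\bm b},F)=o(N)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rect}, $\bm V^{\bm b}$ and $\bm V^{-\bm b}$ are independent given $(S_{\bm b},F)$. Hence $H(T_{\bm b}|S_{\bm b},F)\le H(T_{\bm b}|T_{-\bm b})$. The two sums agree with probability $1-o(1)$, so Fano's inequality applies.
\end{proof}

Part (b) now follows from a classical fact: the rank of a point--hyperplane incidence matrix is small in its own characteristic~\cite{mm} and large in others.

\begin{proof}[Proof of Theorem~\ref{th:xor}(b)]
Let $t=(3^d-1)/2\le n-1$. Label $t$ of the parties by vectors $v\in\mathbb F_3^d$, one from each pair of opposite non-zero vectors. For each such vector $c$, let $\bm b_c=\{v:\langle c,v\rangle\ne0\}$. Non-zero squares in $\mathbb F_3$ equal one, so
\begin{equation*}
S_{\bm b_c}=\sum_v\langle c,v\rangle^2\bar X_v
=\sum_{\alpha,\beta}c_\alpha c_\beta\sum_vv_\alpha v_\beta\bar X_v .
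\end{equation*}
All the $S_{\bm b_c}$ are therefore functions of $d(d+1)/2$ elements of $\mathbb F_3^N$. By Lemma~\ref{lem:cut}, the joint entropy of the $T_{\bm b_c}$ given $F$ is at most $d(d+1)L/2+o(N)$.

Each $\bm b_c$ has odd size $3^{d-1}$, and two different ones meet in an even number $2\cdot3^{d-2}$ of points. Their incidence matrix $A$ thus satisfies $AA^{\mathsf T}=I$ over $\mathbb F_2$. So the $T_{\bm b_c}$ determine all $t$ outputs $K_v$, whose entropy given $F$ is $tm+o(N)$ by~\eqref{eq:xorent}. Comparing the two estimates proves the claim.
\end{proof}

The next proof combines the conditionally independent trials of the entropic Balog--Szemer\'edi--Gowers lemma~\cite{tao,ggmt} with the difference between even and odd characteristic familiar from network coding~\cite{dfz}.

\begin{proof}[Proof of Theorem~\ref{th:xor}(c)]
We may take $n=3$. Indeed, a third party can split its variable at random into $n-2$ summands, simulate $n-2$ parties, and add their outputs. All entropies in this proof are conditional on $F$.

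In the group $G^N\times\mathbb F_2^m$, put $A=(\bar X_1,K_1)$, $B=(\bar X_2,K_2)$ and $Z=A+B$. Let $(A',B')$ be a copy of $(A,B)$ that is conditionally independent of it given $(Z,F)$. Then
\begin{equation*}
E:=H(A,B,A',B')=2H(A,B)-H(Z).
\end{equation*}
Define
\begin{equation*}
P=A-A'=B'-B,\quad Q=A-B'=A'-B.
\end{equation*}
Each is a function of two of the four variables and also of the other two. So $H(P)$ and $H(Q)$ are both at most $2H(A)+2H(B)-E$.

We have $P+Q+Z=2A$. Since $|G|$ is odd, $(P,Q,Z)$ determines $\bar X_1$. By Lemma~\ref{lem:cut} it then determines $A$, and hence all four variables, up to entropy $o(N)$. The second component of $2A$ is zero, so $(P,Q)$ determines the second component $K_1+K_2$ of $Z$, whose entropy is $m+o(N)$. Therefore
\begin{equation*}
E\le H(P)+H(Q)+H(Z)-m+o(N).
\end{equation*}
Combining these estimates gives
\begin{equation*}
m\le4[H(A)+H(B)+H(Z)]-6H(A,B)+o(N).
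\end{equation*}

By Lemma~\ref{lem:cut}, $H(A)$, $H(B)$ and $H(Z)$ equal $H(\bar X_1)$, $H(\bar X_2)$ and $H(\bar X_3)$ up to $o(N)$, and each is at least $m-o(N)$. Also $H(A,B)\ge H(\bar{\bm X})$. Hence
\begin{align*}
m&\le6\,\TC(\bar{\bm X}|F)-2\sum_iH(\bar X_i)+o(N)\\
&\le6L-6m+o(N),
\end{align*}
where we used Lemma~\ref{lem:mono} with outputs $\bar X_i$.
\end{proof}

For part (d), we first condition so as to obtain exactly independent summands. We then show that each doubling of their number costs about $m/2$ bits. A related principle, that entropy growth under addition in $\mathbb Z^d$ controls the entropy modulo two, appears in Ref.~\cite{gmt}.

\begin{proof}[Proof of Theorem~\ref{th:xor}(d), upper bound]
We show that, for odd $|G|$ and positive integers $M,J$ with $M2^J\le n$,
\begin{equation}\label{eq:MJ}
\eta_n(G)\le\frac2{J+2}+\frac1M .
\end{equation}
Taking $M=\lceil\log^2n\rceil$ and $J=\lfloor\log(n/M)\rfloor$ then gives the claim, uniformly in $G$.

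Choose disjoint sets $\bm c_\alpha$ of $M$ parties, for $\alpha=1,\dots,2^J$. Let $W$ consist of $F$ and all the $S_{\bm c_\alpha}$. By~\eqref{eq:rect}, the $\bm V^{\bm c_\alpha}$ are independent given $W$, and the law of each depends on $W$ only through $(F,S_{\bm c_\alpha})$. Using~\eqref{eq:xorent},
\begin{equation*}
\sum_{i\in\bm c_\alpha}H(K_i|W)\ge H(\bm K^{\bm c_\alpha}|F)-L=Mm-L+o(N).
\end{equation*}
So some $i_\alpha\in\bm c_\alpha$ has $H(K_{i_\alpha}|W)\ge m'-o(N)$, where $m'=m-L/M$.

For a non-empty set $\Gamma$ of labels and signs $\sigma\in\{\pm1\}^\Gamma$, put
\begin{equation*}
U_\sigma=\sum_{\alpha\in\Gamma}\sigma_\alpha\bar X_{i_\alpha},\qquad
\kappa_\Gamma=\sum_{\alpha\in\Gamma}K_{i_\alpha}.
\end{equation*}
We claim that
\begin{equation}\label{eq:kappa}
H(\kappa_\Gamma|W)\ge m'-o(N),\quad H(\kappa_\Gamma|U_\sigma,W)=o(N).
\end{equation}
The first statement follows from independence. For the second, let $\bm b$ be the union of the sets $\{i_\alpha\}$ with $\sigma_\alpha=1$ and the sets $\bm c_\alpha\setminus i_\alpha$ with $\sigma_\alpha=-1$. Then
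\begin{equation*}
S_{\bm b}=U_\sigma+\!\sum_{\sigma_\alpha=-1}\!S_{\bm c_\alpha},\qquad
\kappa_\Gamma=T_{\bm b}+\!\sum_{\sigma_\alpha=-1}\!T_{\bm c_\alpha},
\end{equation*}
and Lemma~\ref{lem:cut} applies to $\bm b$ and to each $\bm c_\alpha$.

Let $\Phi(\Gamma)$ be the average of $H(U_\sigma|W)$ over $\sigma$. By~\eqref{eq:kappa}, $\Phi(\{\alpha\})\ge m'-o(N)$. Now take disjoint $\Gamma,\Gamma'$, with signed sums $U,U'$. These are independent given $W$, and because $|G|$ is odd they are determined by $(U+U',U-U')$. Thus
\begin{multline*}
H(U+U'|W)+H(U-U'|W)\\
=H(U|W)+H(U'|W)+I(U+U';U-U'|W).
\end{multline*}
By~\eqref{eq:kappa}, each of $U\pm U'$ determines $\kappa_{\Gamma\cup\Gamma'}$ given $W$, up to $o(N)$. So the last term is at least $m'-o(N)$. Averaging over signs gives
\begin{equation*}
2\Phi(\Gamma\cup\Gamma')\ge\Phi(\Gamma)+\Phi(\Gamma')+m'-o(N).
\end{equation*}
By induction, $\Phi(\Gamma)\ge(1+j/2)m'-o(N)$ when $|\Gamma|=2^j$. Since $\Phi\le L$, the case $j=J$ proves~\eqref{eq:MJ}.
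\end{proof}

\section{A protocol for cyclic groups}

The idea is to use the source to publish a blurred sum of private bits. The blur hides almost everything about the bits except their parity. The remaining errors are corrected with a common linear hash, as in K\"orner--Marton coding~\cite{km}. Let $h_2$ be the binary entropy function.

\begin{lemma}\label{lem:protocol}
If $q$ is odd and $\delta=\sqrt{n+1}/q<1/2$, then $D_\oplus(\bm P_{\mathbb Z_q})\ge1-2h_2(\delta)$.
\end{lemma}

Take $q$ to be the least odd integer above $\sqrt n\log n$. Then $\delta\to0$ and $\log q=(\frac12+o(1))\log n$, so the lemma completes the proof of Theorem~\ref{th:xor}(d).

\begin{proof}
\emph{First round.} For each copy, party $i$ draws a fair bit $b_i$ and announces $X_i+(-1)^ib_i$ modulo $q$. Party $n$ also adds to its message a private $z$, uniform on $\{0,2,\dots,q-1\}$. The messages sum to
\begin{equation*}
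Y\equiv z+\Theta\pmod q,\qquad\Theta=\sum_i(-1)^ib_i,
\end{equation*}
where we take $0\le Y<q$. Given $(\bm b,z)$, the messages are uniform among the tuples with sum $Y$. Given $Y$, they are therefore independent of $\bm b$.

Let $e=Y+\sum_ib_i\bmod2$. Then $e=0$ unless $z+\Theta\notin[0,q-1]$, which happens for at most $|\Theta|$ of the $(q+1)/2$ values of $z$. Since $\mathbb E\,\Theta^2\le(n+1)/4$, we get $\Pr(e=1)\le\delta$.

The values of $(b_1,\dots,b_{n-1},Y,e)$ determine $b_n$ and then $z$. So each has probability at most
\begin{equation}\label{eq:flat}
2^{-n}\frac2{q+1}\le2^{-(n-1)}q^{-1}.
\end{equation}

\emph{Second round.} From now on $b_i$, $Y$ and $e$ denote the vectors of $N$ copies, and $Y_2=Y\bmod2$. We may assume $2h_2(\delta)<1$. Fix a small $\epsilon>0$, and a set $\mathcal E$ of size at most $2^{N(h_2(\delta)+\epsilon)}$ that contains $e$ with probability $1-o(1)$. Put
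\begin{equation*}
r=\lceil N(h_2(\delta)+2\epsilon)\rceil,\quad
\ell=\lfloor N(1-h_2(\delta)-2\epsilon)\rfloor,
\end{equation*}
and $m=\ell-r$. Let $\Lambda$ be a uniformly random binary $\ell\times N$ matrix of full rank. Let $\Lambda_1$ be its first $r$ rows and $\Lambda_2$ its last $m$ rows.

Party $i$ announces $\Lambda_1b_i$. Everyone computes $\Lambda_1e=\Lambda_1Y_2+\sum_i\Lambda_1b_i$ and picks a matching $\hat e\in\mathcal E$, if one exists. Averaged over $\Lambda$, the probability that $\hat e\ne e$ is at most $o(1)+|\mathcal E|2^{-r}=o(1)$. The outputs are
\begin{equation*}
K_i=\Lambda_2b_i\ \ (i<n),\qquad K_n=\Lambda_2(b_n+Y_2+\hat e).
\end{equation*}
They sum to zero whenever $\hat e=e$.

\emph{Secrecy.} Fix a value $(y,e_0)$ of $(Y,e)$, of probability $p(y,e_0)$. Let $\nu(\cdot)=\Pr((b_1,\dots,b_{n-1})=\cdot\,,Y=y,e=e_0)$, and $\hat\nu(\xi)=\sum_b\nu(b)(-1)^{\xi\cdot b}$. By Parseval's identity and~\eqref{eq:flat},
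\begin{equation*}
\sum_\xi\hat\nu(\xi)^2=2^{(n-1)N}\sum_b\nu(b)^2\le q^{-N}p(y,e_0).
\end{equation*}
Apply $\Lambda$ to each of $b_1,\dots,b_{n-1}$. The Fourier coefficients of the image of $\nu$ are the $\hat\nu(\xi)$ for which all $n-1$ components of $\xi$ lie in the row space of $\Lambda$. A fixed $\xi\ne0$ has this property with probability at most $2^{\ell-N}$.

By Cauchy--Schwarz, the expected $\ell^1$ distance between this image and the uniform measure of equal mass is at most $[2^{\ell-N}q^{-N}p(y,e_0)]^{1/2}$. Summing over all $y$ and $e_0\in\mathcal E$, and using Cauchy--Schwarz again, gives at most $(2^{\ell-N}|\mathcal E|)^{1/2}=o(1)$. Values $e_0\notin\mathcal E$ also contribute $o(1)$.

We can therefore fix a $\Lambda$ for which decoding succeeds with probability $1-o(1)$ and $(\Lambda b_1,\dots,\Lambda b_{n-1})$ is asymptotically uniform and independent of $(Y,e)$. Given $Y$, the first-round messages carry no further information about the bits. The second-round messages are functions of $(Y,e,\Lambda_1b_1,\dots,\Lambda_1b_{n-1})$. Hence $(K_1,\dots,K_{n-1})$ is asymptotically uniform and independent of $F$. The rate is $1-2h_2(\delta)-4\epsilon$, and $\epsilon$ is arbitrary.
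\end{proof}

\end{document}
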